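# A Short Proof of the Multiplier Rule for Derived Sets in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** W. W. Breckner proved that a local solution of a weak multiobjective optimization problem with finite-dimensional cone constraints satisfies a multiplier rule on every $K$-derived convex cone. We prove this theorem by one application of Brouwer's fixed point theorem and one separation. The ordering cone is still assumed to have interior points, but the two constraint cones may be arbitrary convex cones, and an orthogonality condition is obtained for both constraints.

**Keywords:** *Multiobjective optimization, multiplier rule, derived set, fixed point theorem*

**AMS subject classification:** 90C29, 49K27

## 1. Introduction

We are concerned with the problem

**(P)** Maximize $f_1(x)$ weakly with respect to $K_1$, subject to $x\in X$, $f_2(x)\in K_2$, $f_3(x)\in K_3$.

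Here $X$ lies in a topological space, $f_i$ maps $X$ into $R^{m_i}$, and $K_i\subseteq R^{m_i}$ is a convex cone, with $\operatorname{int}K_1\neq\emptyset$. Since $X$ has no linear structure, derivatives of $f=(f_1,f_2,f_3)$ are replaced by derived sets, which are first-order approximations in the image space $R^m$, $m=m_1+m_2+m_3$.

Hestenes [10] introduced these sets and obtained a multiplier rule for a scalar objective with finitely many inequalities and equations. Nieuwenhuis [13] treated cone constraints, but without an orthogonality condition. Breckner [2: Theorem 4.1] covered local solutions of (P), for closed cones $K_2$, $K_3$ with $\operatorname{int}K_2\neq\emptyset$. He required only one-sided estimates of the remainders of $f_1$ and $f_2$, and he restored the orthogonality condition for $f_2$.

The proof in [2] takes several pages. For each choice of $m+1$ derived directions, it extends a remainder function continuously and applies a theorem of Tuy [16] to get a sequence satisfying the constraint on $f_3$. The constraint on $f_2$ is then verified by means of two auxiliary dual cones, a compactness argument and the bipolar theorem. Separation gives a multiplier for the chosen directions, and a Helly-type lemma from [13] finally gives one for all directions.

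Our proof needs none of these intermediate constructions. It works with the single convex set

$$M=\bigl(0,f_2(x_0),f_3(x_0)\bigr)+D-K,$$

where $x_0$ is the local solution, $K=K_1\times K_2\times K_3$, and $D$ is the whole $K$-derived convex cone. If $0$ were an interior point of $M$, the vertices of a simplex around $0$ would select $m+1$ directions, and a fixed point would give a better feasible point. So $0$ can be separated from $M$, and the separating vector is the multiplier. The argument uses neither the closedness of $K_2$ and $K_3$ nor the interior of $K_2$, and it also gives orthogonality for $f_3$.

The ingredients are classical. The combination of a simplex with Brouwer's theorem occurs in Canon, Cullum and Polak [6] and, for vector criteria, in Da Cunha and Polak [7]. Adding the constraint value to the linearization is familiar from Luenberger [11: Section 9.4] and from Robinson's regularity condition [14]. Closest in plan is Michel's proof [12] of Halkin's rule [9] for scalar problems differentiable at the solution, as extended by Yilmaz [17] (see also [1]). There too a fixed point shows that a convex set is not a neighbourhood of $0$. The argument in [17] first discards the inactive inequalities and then uses two directions for each equation. Neither step is directly available here, since the cones are general and only $m+1$ directions may be used at once. The short penalty proof of Haeser and Santos [8] for cone constraints assumes continuously differentiable data.

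What we contribute is an arrangement of these ideas that handles general cones and one-sided remainders in a single estimate. The proof in [2] is the only earlier one known to us in this generality; we have not been able to consult the sequels [3, 4].

## 2. Notations and preliminaries

The space $R^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $R^n_+$ is its non-negative orthant. For $r>0$ we write

$$B^n(r)=\{t\in R^n\mid \|t\|\le r\},\qquad B^n_+(r)=B^n(r)\cap R^n_+ .$$

A *convex cone* is a non-empty set $C\subseteq R^n$ that is stable under addition and under multiplication by non-negative numbers. In particular $0\in C$, and $a\operatorname{int}C+C\subseteq\operatorname{int}C$ for $a>0$. Its *dual cone* is $C^*=\{\lambda\in R^n\mid\langle y,\lambda\rangle\ge0\text{ for all }y\in C\}$.

Every neighbourhood of $0$ in $R^n$ contains a simplex $\Sigma$ with affinely independent vertices $v^1,\dots,v^{n+1}$ and $0\in\operatorname{int}\Sigma$. The barycentric coordinates form an affine, hence continuous, map $\tau:\Sigma\to R^{n+1}_+$ with

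$$\sum_j\tau_j(y)=1\qquad\text{and}\qquad\sum_j\tau_j(y)\,v^j=y\qquad(y\in\Sigma).$$

We quote two textbook results: the separation theorem [15: Section 11] and Brouwer's theorem [5].

**Proposition 2.1.** *If $M\subseteq R^n$ is non-empty and convex and $0\notin\operatorname{int}M$, then some $\lambda\in R^n\setminus\{0\}$ satisfies $\langle y,\lambda\rangle\le0$ for all $y\in M$.*

**Proposition 2.2.** *Every continuous map of $B^n(r)$ into itself has a fixed point.*

## 3. The optimization problem and its $K$-derived cones

The notions in this section are those of [2], except that less is assumed about $K_2$ and $K_3$.

Fix positive integers $m_1,m_2,m_3$ with sum $m$. Vectors of $R^m$, and functions with values in $R^m$, are split into three blocks of these sizes, indicated by the subscripts $1,2,3$. The data of (P) are a non-empty subset $X$ of a topological space, a function $f:X\to R^m$, and convex cones $K_i\subseteq R^{m_i}$ with $\operatorname{int}K_1\ne\emptyset$. We put $K=K_1\times K_2\times K_3$, so that $K^*=K_1^*\times K_2^*\times K_3^*$, and we write

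$$y\succeq y'\quad\text{if}\quad y-y'\in K .$$

This relation is transitive, and such inequalities may be added and multiplied by non-negative numbers.

The feasible set of (P) is $S=\{x\in X\mid f_2(x)\in K_2,\ f_3(x)\in K_3\}$. We call $x_0\in S$ a *local solution* of (P) if it has a neighbourhood $V$ such that

$$f_1(x)-f_1(x_0)\notin\operatorname{int}K_1\qquad\text{for all }x\in S\cap V. \tag{3.1}$$

Vectors $d^1,\dots,d^n\in R^m$ form a *$K$-gradient* of $f$ at $x_0$ if, for some $r>0$, there are maps $\omega:B^n_+(r)\to X$ and $\rho:B^n_+(r)\to R^m$ with the following properties:

**(A)** $f(\omega(t))\succeq f(x_0)+\sum_j t_jd^j+\|t\|\rho(t)$ for every $t\in B^n_+(r)$.

**(B)** The map $\omega$ is continuous at $0$, with value $x_0$ there.

**(C$_1$), (C$_2$)** For $i=1,2$ there is $y_i^0\in K_i$ such that, given $\varepsilon>0$, one has $\rho_i(t)+\varepsilon y_i^0\in K_i$ for all sufficiently small $t\in B^n_+(r)$.

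**(C$_3$)** The map $\rho_3$ is continuous and vanishes at $0$.

A convex cone $D\subseteq R^m$ is a *$K$-derived convex cone* for $f$ at $x_0$ if any $m+1$ of its elements (repetitions allowed) form a $K$-gradient of $f$ at $x_0$.

## 4. The multiplier rule

The following statement contains [2: Theorem 4.1].

**Theorem 4.1.** *Let $K_1,K_2,K_3$ be convex cones with $\operatorname{int}K_1\ne\emptyset$, let $x_0$ be a local solution of* (P)*, and let $D$ be a $K$-derived convex cone for $f$ at $x_0$. Then some non-zero $\lambda=(\lambda_1,\lambda_2,\lambda_3)\in K_1^*\times K_2^*\times K_3^*$ satisfies*

$$\langle d,\lambda\rangle\le0\qquad\text{for all }d\in D \tag{4.1}$$

*and*

$$\langle f_2(x_0),\lambda_2\rangle=\langle f_3(x_0),\lambda_3\rangle=0. \tag{4.2}$$

**Proof.** Put $c=(0,f_2(x_0),f_3(x_0))\in K$. We first show that $0$ is not an interior point of the convex set $M=c+D-K$.

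Suppose that it is. Then $M$ contains a simplex $\Sigma$ with $0\in\operatorname{int}\Sigma$, vertices $v^1,\dots,v^{m+1}$ and barycentric coordinates $\tau$. Choose $d^j\in D$ with $c+d^j\succeq v^j$, and let $r,\omega,\rho,y_1^0,y_2^0$ belong to the $K$-gradient $(d^1,\dots,d^{m+1})$. Put $y^0=(y_1^0,y_2^0,0)\in K$ and $u=(u_1,0,0)$, where $u_1\in\operatorname{int}K_1$. Fix $\varepsilon>0$ so small that

$$y(z):=\varepsilon u+\varepsilon y^0+(0,0,z)\in\Sigma\qquad\text{for all }z\in B^{m_3}(\varepsilon).$$

Let $V$ be as in (3.1). By (B) and (C$_1$)–(C$_3$) there is a positive $s\le\min\{1,r\}$ such that every $t\in B_+^{m+1}(s)$ satisfies

$$\omega(t)\in V,\qquad \|\rho_3(t)\|\le\varepsilon,\qquad \rho(t)\succeq-\varepsilon y^0+(0,0,\rho_3(t)). \tag{4.3}$$

The vector $t(z)=s\,\tau(y(z))$ has non-negative entries with sum $s$, so $\|t(z)\|\le s$. Hence

$$z\longmapsto-\frac{\|t(z)\|}{s}\,\rho_3(t(z))$$

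maps $B^{m_3}(\varepsilon)$ continuously into itself. Let $z$ be a fixed point (Proposition 2.2) and write $t=t(z)$, so that $\|t\|\rho_3(t)=-sz$. From $s\le1$ and $c\in K$ we get

$$c+\sum_jt_jd^j\;\succeq\;\sum_jt_j(c+d^j)\;\succeq\;\sum_jt_jv^j\;=\;s\varepsilon u+s\varepsilon y^0+(0,0,sz).$$

From (4.3), $\|t\|\le s$ and $y^0\in K$ we get

$$\|t\|\rho(t)\;\succeq\;-s\varepsilon y^0-(0,0,sz).$$

Add these two inequalities and use (A). Since $f(x_0)=(f_1(x_0),0,0)+c$, the point $x=\omega(t)\in X\cap V$ satisfies

$$f(x)\;\succeq\;\bigl(f_1(x_0)+s\varepsilon u_1,\;0,\;0\bigr).$$

Thus $x\in S\cap V$ and $f_1(x)-f_1(x_0)\in s\varepsilon u_1+K_1\subseteq\operatorname{int}K_1$, contrary to (3.1).

So $0\notin\operatorname{int}M$, and Proposition 2.1 gives $\lambda\ne0$ with

$$\langle c+d-k,\lambda\rangle\le0\qquad\text{for all }d\in D,\ k\in K.$$

Taking $k=c$ gives (4.1). Taking $d=0$ and $k=c+k'$ with $k'\in K$ gives $\lambda\in K^*$. Taking $d=k=0$ gives $\langle f_2(x_0),\lambda_2\rangle+\langle f_3(x_0),\lambda_3\rangle\le0$. Both terms are non-negative, so (4.2) follows. ∎

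The proof is now complete. We add an observation on its one topological tool.

**Remark 4.1.** Every proof of the multiplier rule, even under the assumptions of [2], also proves Brouwer's theorem. Indeed, suppose that a continuous map of $B^p(1)$ into itself has no fixed point. Composing it with the nearest-point projection onto the ball gives a continuous map $h:R^p\to B^p(1)$ without fixed points. Take $m_1=m_2=1$, $m_3=p$, $X=R^m$, $K_1=K_2=R_+$, $K_3=\{0\}$ and

$$f(x)=x-(0,0,q(x)),\qquad q(x)=\begin{cases}x_1^2\,h(x_3/x_1^2)&\text{if }x_1\ne0,\\ 0&\text{if }x_1=0.\end{cases}$$

If $f_3(x)=0$ and $x_1\ne0$, then $x_3/x_1^2$ is a fixed point of $h$. Hence $f_1$ vanishes on $S$, and $x_0=0$ solves (P).

On the other hand, $\|q(x)\|\le x_1^2$ and $q$ is continuous. Any vectors $d^1,\dots,d^{m+1}$ therefore form a $K$-gradient of $f$ at $0$: take $r=1$, $y_1^0=y_2^0=0$, $\omega(t)=\sum_jt_jd^j$, $\rho(0)=0$, and $\rho(t)=-(0,0,q(\omega(t)))/\|t\|$ for $t\ne0$. So $D=R^m$ is a $K$-derived convex cone, and (4.1) forces $\lambda=0$, which contradicts the rule.
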